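\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{bm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}^\star}
\newcommand{\OPTR}{\mathrm{OPT}_\mathsf{R}^\star}

\begin{document}

\title{The Factor-Two Age of Information Bound under Processing and Actuation Error Constraints: A Short Proof and the Conditions It Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We revisit the minimization of the average age of information (AoI) for a two-state Markov environment, under bounds on the transmission cost and the cost of actuation error (CAE). Pomaje, Jayanth, Bhat and Pappas state that the best stationary randomized policy (SRP) attains less than twice the optimal AoI. We give a short proof that rests on one observation: of two independent copies of the age at a random slot, either the first is at most the second, or the second is smaller than the first. The proof needs no inter-delivery times, convexity inequality or balance equations, and no formula for the CAE of a general policy. It applies whenever the SRP problem is feasible, the mean AoI reset value is positive, and deliveries are independent of the environment, as the original argument tacitly assumes. Independence can be dropped if the mean reset value is less than twice the smaller reset value, which includes the standard AoI. Examples show that the statement becomes false if the feasibility condition or the restriction on the policies is simply deleted.
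\end{abstract}
\begin{IEEEkeywords}
Age of information, cost of actuation error, stationary randomized policy, approximation ratio, independent copies.
\end{IEEEkeywords}

\section{Introduction}
A controller that acts on a remote process needs updates that are both recent and correct. The age of information (AoI) measures the first requirement \cite{kaul}. The cost of actuation error (CAE) measures the second, by pricing each mismatch between the state and its estimate \cite{pappas}. Pomaje, Jayanth, Bhat and Pappas \cite{pomaje} combine the two for a sensor that may stay idle, send a raw sample or send a processed one. They minimize the average AoI under bounds on the CAE and the transmission cost. Their main result \cite[Theorem~4]{pomaje} is
\begin{equation}\label{eq:main}
\OPTR<2\,\OPT,
\end{equation}
where $\OPT$ is the optimal average AoI and $\OPTR$ is the value of an explicit program over stationary randomized policies (SRPs).

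Guarantees of this kind originate in wireless scheduling. Kadota \emph{et al.} \cite[Theorem~6 and Corollary~11]{kadota} express the average AoI through the first two sample moments of the inter-delivery times, discard the variance, and pass to expectations with the strong law and Fatou's lemma. Throughput constraints are treated in \cite{kadota2}. The shortest argument we know is due to Talak, Karaman and Modiano \cite[Theorems~1--3]{talak}. For policies whose activation frequencies exist, they identify the peak age with the inverse throughput, apply the Cauchy--Schwarz inequality to the inter-delivery times, and conclude that an SRP with optimal peak age has average age at most $2\,\OPT-1$. These works have neither a CAE constraint nor state-dependent AoI resets.

To accommodate those features, the proof in \cite{pomaje} makes three calculations. It derives the joint law of the state and its estimate under a general policy. It solves the balance equations of an infinite Markov chain. It also adapts the sample path bound of \cite{kadota2}, which takes two applications of Jensen's inequality, a bound on a residual interval and the evaluation of a random sum. An SRP is then matched to the optimizer of an auxiliary problem.

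The ingredients of our proof are elementary, and we do not claim them separately. That no value of the age is more likely than a delivery is familiar from renewal theory, and a union bound is used to bound an average AoI from below in \cite{leo}. Bounding the mean of an integer random variable through its largest atom is classical in the theory of guessing; see \cite{sason} for exact relations. Comparison with an independent copy is a standard device. Our choice of SRP and the additive form of our bound follow \cite{talak}. The exact estimation error of an SRP is also known \cite{salimnejad,elessawy}. What we add is the combination of these facts into a direct proof of \eqref{eq:main}, and an account of the hypotheses it requires.

\subsection{Contributions}
Let $w_0\le w_1$ be the values to which the AoI resets in the two states, and let $\bar w>0$ be their stationary mean. Call a policy \emph{state-blind} if its delivery times are independent of the environment. Although \cite{pomaje} states \eqref{eq:main} for all non-anticipative policies, its derivation treats them as state-blind (Remark~\ref{rem:blind}). Our results are the following.
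\begin{itemize}
\item We prove \eqref{eq:main} against state-blind policies in every instance in which the SRP problem is feasible, that is, whenever the left-hand side is finite. The sample path analysis is replaced by the single finite-horizon inequality \eqref{eq:copies}, whose two terms account for the factor two. The joint law, the balance equations and the auxiliary problem are not needed.
\item For a feasible SRP problem, the same proof covers all non-anticipative policies when $\bar w<2w_0$. This includes $w_0=w_1=1$, the setting of the experiments in \cite{pomaje}.
\item We show that \eqref{eq:main} is false if read without any qualification. Against policies that react to the received state, the ratio can be arbitrarily large. For a positively correlated environment, the SRP problem can be infeasible although a state-blind policy meets both constraints with finite AoI. We prove that this second failure cannot occur when the correlation is nonpositive.
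\end{itemize}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:analysis} proves the bound and then examines the CAE constraint. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} closes the paper.

\section{The System Model}\label{sec:model}
We use the model of \cite{pomaje}, in which a destination directs a source to report on an environment in slots $n=1,2,\dots$.

\subsection{Source Model}
The environment $X(0),X(1),\dots$ is a stationary Markov chain on $\{0,1\}$. Its transition probabilities satisfy $p_{0,1}+p_{1,0}>0$, and its stationary distribution is $[\pi_0,\pi_1]$. We call
\[
\lambda=1-p_{0,1}-p_{1,0}\in[-1,1)
\]
its correlation. The states are i.i.d.\ when $\lambda=0$.

\subsection{Actions and Channel Model}
In each slot the destination chooses one of three actions: no sample, a raw sample or a processed sample. The choice is recorded by a standard basis vector $\bm I(n)\in\{0,1\}^3$ and costs $C(n)=\bm c^\top\bm I(n)$, where $\bm c=[c_\mathrm{NS},c_\mathrm{SR},c_\mathrm{SP}]$. A \emph{non-anticipative} policy bases the choice on the destination's past observations and on private randomness.

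Let $d(n)\in\{0,1\}$ indicate a delivery in slot $n$. The channel is i.i.d.\ and independent of the environment. Averaged over the channel state, the three actions succeed with probabilities $\bm s=[0,\mu,\nu]$, so that
\begin{equation}\label{eq:psi}
\E[d(n)]=\bm s^\top\E[\bm I(n)].
\end{equation}

A policy is \emph{state-blind} if the sequence $(d(n))$ is independent of the sequence $(X(n))$. Every policy that ignores the contents of the samples is state-blind, however it depends on past actions, channel states and delivery outcomes.

\begin{remark}\label{rem:blind}
Independence from the environment is used in \cite{pomaje} for general policies. Its Appendix~A assigns the stationary distribution to a delivered sample, and its Appendix~C takes the content of a sample to be independent of the time until the next delivery.
\end{remark}

\subsection{Cost of Actuation Error}
The estimate is $\hat X(n)=X(n)$ if $d(n)=1$, and $\hat X(n)=\hat X(n-1)$ otherwise. The CAE is $\Delta(n)=\delta_{X(n),\hat X(n)}$, where $\delta_{i,j}\ge0$ for $i\ne j$ and $\delta_{i,i}\le0$. As in \cite{pomaje}, put
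\[
\zeta=\sum_{i,j}\delta_{i,j}\pi_i\pi_j,\qquad
\xi=\pi_0\pi_1\sum_{i,j}(-1)^{i+j}\delta_{i,j}.
\]
Every term of the last sum is nonpositive, so $\xi\le0$.

\subsection{Age of Information}
For integers $0\le w_0\le w_1$, the AoI obeys
\begin{equation}\label{eq:aoi}
A(n+1)=\begin{cases}
w_{\hat X(n)},&\text{if }d(n)=1,\\
A(n)+1,&\text{otherwise.}
\end{cases}
\end{equation}
We assume throughout that $\bar w=\pi_0w_0+\pi_1w_1$ is positive. The strict inequality in \cite{pomaje} needs this too, since otherwise both sides of \eqref{eq:main} can vanish. We count slot $0$ as a delivery, so that $d(0)=1$, $\hat X(0)=X(0)$ and $A(1)=w_{X(0)}$.\footnote{This is only a convenience. Other initial values alter $A(n)$ and $\Delta(n)$ by bounded amounts, and only until the first delivery. That delivery occurs almost surely if the average AoI is finite.}

\section{Optimization Analysis}\label{sec:analysis}
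We state the problem, split the AoI into two terms, and prove the performance bound. The proof is complete at the end of Section~\ref{sec:srp}. Section~\ref{sec:cae} is a supplement on the CAE constraint.

\subsection{Optimization Problem}
Let $\bar A=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\E[A(n)]$, and define $\bar C$ and $\bar\Delta$ in the same way. These agree with the limits in \cite{pomaje} whenever those exist. For a class $\mathcal P$ of non-anticipative policies, the \emph{general problem} is
\begin{equation}\label{eq:general}
\OPT=\inf_{\mathsf P\in\mathcal P}\{\bar A:\ \bar\Delta\le d_0,\ \bar C\le c_0\}.
\end{equation}
An infeasible problem has value $+\infty$. We assume that some action costs at most $c_0$, as otherwise no policy meets the budget. We can then define
\begin{equation}\label{eq:q}
q=\max\{\bm s^\top\bm p:\ \bm p\in\mathcal S,\ \bm c^\top\bm p\le c_0\},
\end{equation}
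where $\mathcal S$ is the set of probability vectors on the three actions.

\subsection{Real-Time Expected AoI}
Let $B(n)=\min\{k\ge0:d(n-k)=1\}$ be the time since the latest delivery. Then $\hat X(n)=X(n-B(n))$, and \eqref{eq:aoi} becomes
\begin{equation}\label{eq:split}
A(n+1)=B(n)+w_{\hat X(n)},\qquad n\ge0.
\end{equation}
The last term is always at least $w_0$. Under a state-blind policy, the index $n-B(n)$ is independent of the stationary sequence $X$, and so
\begin{equation}\label{eq:reset}
\E[w_{\hat X(n)}]=\bar w.
\end{equation}

\subsection{Stationary Randomized Policies (SRPs)}\label{sec:srp}
An SRP draws its actions independently from a fixed $\bm p\in\mathcal S$. It is state-blind, and its deliveries are i.i.d.\ with probability $\psi=\bm s^\top\bm p$.

\subsubsection{Reformulation}
Under an SRP, $P(B(n)\ge k)=(1-\psi)^k$ for $1\le k\le n$. For $\psi>0$, summing over $k$ gives $\E[B(n)]\to1/\psi-1$. Hence $\bar A=1/\psi-1+\bar w$ by \eqref{eq:split} and \eqref{eq:reset}. The \emph{SRP problem} \cite[(13)]{pomaje} is
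\begin{equation}\label{eq:srp}
\begin{aligned}
\OPTR=\min_{\bm p\in\mathcal S}\quad&\frac1\psi-1+\bar w\\
\text{subject to}\quad&\psi=\bm s^\top\bm p>0,\\
&D(\psi)\le d_0,\quad\bm c^\top\bm p\le c_0,
\end{aligned}
\end{equation}
with $D(\psi)=\zeta+\xi\psi$. We use only that $D$ is nonincreasing. Raising $\psi$ lowers the objective and preserves the constraint $D(\psi)\le d_0$. Therefore, if \eqref{eq:srp} is feasible, then $q>0$, any maximizer in \eqref{eq:q} is optimal, and
\begin{equation}\label{eq:srpvalue}
\OPTR=\frac1q-1+\bar w.
\end{equation}

\subsubsection{Performance Bound}
For an arbitrary policy, set
\[
b_N=\frac1N\sum_{n=0}^{N-1}\E[B(n)],\qquad
q_N=\frac1N\sum_{n=0}^{N-1}\E[d(n)].
\]

\begin{lemma}\label{lem:copies}
Every non-anticipative policy satisfies
\[
q_N(2b_N+1)\ge1\quad\text{for all }N\ge1.
\]
If also $\bar C\le c_0$, then $\limsup_Nq_N\le q$.
\end{lemma}
\begin{proof}
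Let $Z=B(T)$, where $T$ is uniform on $\{0,\dots,N-1\}$ and independent of the system. Then $\E[Z]=b_N$. The event $B(n)=k$ requires a delivery in slot $n-k$, so for every $k\ge0$,
\[
P(Z=k)\le\frac1N\sum_{n=k}^{N-1}\E[d(n-k)]\le q_N.
\]
Let $Z'$ be an independent copy of $Z$. Given $Z$, the event $Z'\le Z$ allows $Z+1$ values of $Z'$. Given $Z'$, the event $Z<Z'$ allows $Z'$ values of $Z$. Each value has probability at most $q_N$, so
\begin{equation}\label{eq:copies}
1=P(Z'\le Z)+P(Z<Z')\le q_N(b_N+1)+q_Nb_N.
\end{equation}

For the second claim, let $\bm p_N=\frac1N\sum_{n=1}^N\E[\bm I(n)]$, which lies in the compact set $\mathcal S$. By \eqref{eq:psi}, $q_N\le\bm s^\top\bm p_N+1/N$. Every limit point $\bm p$ of $(\bm p_N)$ has $\bm c^\top\bm p\le\bar C\le c_0$, and hence $\bm s^\top\bm p\le q$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\bar w>0$ and let the SRP problem \eqref{eq:srp} be feasible. Suppose that either
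\begin{enumerate}
\item[(a)] every policy in $\mathcal P$ is state-blind, or
\item[(b)] $\bar w<2w_0$, and $\mathcal P$ is any class of non-anticipative policies.
\end{enumerate}
Then $\OPTR<2\,\OPT$.
\end{theorem}
\begin{proof}
Put $u=\bar w$ in case (a) and $u=w_0$ in case (b). In both cases $2u>\bar w$, and $\E[w_{\hat X(n)}]\ge u$ under every policy in $\mathcal P$. Take such a policy with $\bar C\le c_0$. By \eqref{eq:split} and Lemma~\ref{lem:copies},
\[
\frac2N\sum_{n=1}^N\E[A(n)]\ge2b_N+2u\ge\frac1{q_N}-1+2u.
\]
Letting $N\to\infty$ gives $2\bar A\ge1/q-1+2u$. Taking the infimum over feasible policies and using \eqref{eq:srpvalue}, we obtain
\begin{equation}\label{eq:additive}
2\,\OPT\ge\OPTR+(2u-\bar w)>\OPTR,
\end{equation}
as claimed.
\end{proof}

\begin{remark}\label{rem:transfer}
If \eqref{eq:srp} is infeasible, its value is infinite and \eqref{eq:main} cannot hold. For state-blind policies, Theorem~\ref{th:main} therefore covers every instance of the model in which \eqref{eq:main} is true.

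The argument in \cite{pomaje} also deduces the feasibility of \eqref{eq:srp} from that of the general problem, through the identity $\E[\Delta(n)]=\zeta+\xi\E[d(n)]$ of \cite[Lemma~1]{pomaje}. Whenever a feasible policy with finite AoI obeys that identity, Lemma~\ref{lem:copies} gives the same conclusion at once: $q>0$ because $b_N$ is bounded, and $D(q)=\zeta+\xi q\le\bar\Delta\le d_0$.
\end{remark}

\subsection{Real-Time Expected CAE}\label{sec:cae}
The identity just quoted is derived by treating a held estimate as independent of the current state. This neglects the memory of the environment. The next lemma gives the exact expression, with the convention $0^0=1$.

\begin{lemma}\label{lem:cae}
Under a state-blind policy,
\begin{equation}\label{eq:cae}
\E[\Delta(n)]=\zeta+\xi\,\E[\lambda^{B(n)}].
\end{equation}
In particular, an SRP with $\psi>0$ has average CAE
\begin{equation}\label{eq:Dlambda}
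D_\lambda(\psi)=\zeta+\frac{\xi\psi}{1-\lambda+\lambda\psi},
\end{equation}
which is nonincreasing in $\psi$.
\end{lemma}
\begin{proof}
The calculation is in Appendix~\ref{app:cae}.
\end{proof}

For $\lambda=0$ we have $\lambda^{B(n)}=d(n)$, which recovers the identity of \cite{pomaje}. For $\delta_{0,0}=\delta_{1,1}=0$, formula \eqref{eq:Dlambda} is \cite[(24)]{elessawy}.

\begin{remark}
Since $D_\lambda$ is nonincreasing, Theorem~\ref{th:main} and its proof hold unchanged with $D_\lambda$ in place of $D$. The bound thus applies both to the program as written in \cite{pomaje} and to the best SRP that actually meets the two constraints, if there is one.
\end{remark}

When the correlation is nonpositive, the program as written needs no separate feasibility hypothesis.

\begin{theorem}\label{th:feasible}
Let $\lambda\le0$ and $\bar w>0$, let every policy in $\mathcal P$ be state-blind, and suppose that $\OPT<\infty$. Then \eqref{eq:srp}, with $D(\psi)=\zeta+\xi\psi$, is feasible, and $\OPTR<2\,\OPT$.
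\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:feasible}.
\end{proof}

\section{Numerical Examples}\label{sec:examples}
We now test the hypotheses of Theorem~\ref{th:main} on instances that can be computed exactly. All of them have
\begin{gather*}
\mu=\nu=1,\quad\bm c=[0,1,1],\quad p_{0,1}=p_{1,0}=(1-\lambda)/2,\\
\delta_{0,1}=\delta_{1,0}=1,\quad\delta_{0,0}=\delta_{1,1}=0,\quad 0<c_0\le1.
\end{gather*}
Thus $\pi_0=\pi_1=\zeta=-\xi=1/2$ and $q=c_0$. The CAE constraint is vacuous when $d_0=1$. Below, $L$ is a positive integer.

\subsection{Feasibility Analysis}
Fix any $\lambda\in(0,1)$, and take $w_0=w_1=1$, $c_0=1/2$ and $d_0=(1-\lambda)/4$. Sampling in every second slot is state-blind and meets the budget. Under this policy $B(n)$ alternates between $0$ and $1$. Hence $\bar A=3/2$ and, by \eqref{eq:cae}, $\bar\Delta=1/2-(1+\lambda)/4=d_0$.

An SRP within the budget has $\psi\le1/2$, but
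\[
D(1/2)=\frac14>d_0,\qquad
D_\lambda(1/2)=\frac{1-\lambda}{4-2\lambda}>d_0.
\]
So $\OPT\le3/2$, while both versions of the SRP problem are infeasible. Theorem~\ref{th:feasible} therefore extends to no positive $\lambda$.

\subsection{Impact of State-Dependent Sampling}
Let $\mathcal P$ contain all non-anticipative policies. Take $\lambda=0$, $c_0=d_0=1$, $w_0=1$ and $w_1=L(L+1)/2$. Both constraints are vacuous, and $\OPTR=\bar w>L^2/4$.

Consider the policy that samples again $L$ slots after receiving a $0$, and one slot after receiving a $1$. The cycles between deliveries have i.i.d.\ lengths with mean $(L+1)/2$. A cycle of either kind accumulates a total AoI of $w_1$, since $1+\dots+L=w_1$. The renewal-reward theorem gives $\bar A=2w_1/(L+1)=L$. Hence
\[
\OPTR/\OPT>L/4,
\]
and no constant factor holds for all policies and all reset values.

The factor $2$ in the condition $\bar w<2w_0$ cannot be increased either. Take the alternating environment $\lambda=-1$, with $c_0=1/2$ and $d_0=1$. Sample until a $0$ is received, and in every second slot thereafter. All later samples equal $0$, so $\bar A=w_0+1/2$. Since $\OPTR=1+\bar w$, inequality \eqref{eq:main} fails in this instance whenever $\bar w\ge2w_0$.

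\subsection{Tightness of the Bound}
Take $w_0=w_1=1$, $d_0=1$ and $c_0=1/L$. Then $\OPTR=L$, while sampling in every $L$th slot gives $\bar A=(L+1)/2$. The first inequality in \eqref{eq:additive} is therefore an equality, and the ratio $\OPTR/\OPT=2L/(L+1)$ tends to $2$.

\section{Conclusions}\label{sec:conclusion}
The factor-two guarantee comes from two facts. At delivery rate $q$, the time since the latest delivery has a long-run mean $b$ with $q(b+1)=1$ under an SRP, while two independent copies show that $q(2b+1)\ge1$ under any policy. The CAE constraint decides whether the SRP problem is feasible, but does not otherwise affect its value.

For a feasible SRP problem and $\bar w>0$, this proves the bound of \cite{pomaje} against state-blind policies, and against all non-anticipative policies when $\bar w<2w_0$. The examples show that a guarantee for all instances would require a larger class of policies than the SRPs.

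\appendices

\section{Proof of Lemma~\ref{lem:cae}}\label{app:cae}
The $k$-step transition probability from $j$ to $i$ is $\pi_i+\lambda^k(\mathbf 1_{\{i=j\}}-\pi_i)$. Under a state-blind policy, conditioning on $B(n)=k$ leaves the law of $X$ unchanged and makes $\hat X(n)=X(n-k)$. Therefore
\begin{multline*}
P(X(n)=i,\hat X(n)=j\mid B(n)=k)\\
=\pi_i\pi_j+(-1)^{i+j}\pi_0\pi_1\lambda^k.
\end{multline*}
Multiplying by $\delta_{i,j}$, summing over $i,j$ and averaging over $k$ gives \eqref{eq:cae}.

Under an SRP with $\psi>0$, we have $P(B(n)=k)=\psi(1-\psi)^k$ for $k<n$, and $P(B(n)=n)=(1-\psi)^n\to0$. Hence
\[
\E[\lambda^{B(n)}]\to\sum_{k\ge0}\psi(1-\psi)^k\lambda^k=\frac{\psi}{1-\lambda+\lambda\psi},
\]
which gives \eqref{eq:Dlambda}. The derivative of this fraction in $\psi$ is $(1-\lambda)/(1-\lambda+\lambda\psi)^2>0$. As $\xi\le0$, the function $D_\lambda$ is nonincreasing.

\section{Proof of Theorem~\ref{th:feasible}}\label{app:feasible}
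Take a feasible policy in $\mathcal P$ with $\bar A<\infty$. By \eqref{eq:split}, $b_N$ is bounded, so Lemma~\ref{lem:copies} gives $q>0$.

Cut the slots $0,\dots,N-1$ into blocks, starting a new block at each delivery. A block of length $\ell$ contributes $1+\lambda+\dots+\lambda^{\ell-1}$ to $\sum_n\lambda^{B(n)}$. For $-1\le\lambda\le0$, this alternating sum is at most $1$. Thus $\frac1N\sum_{n=0}^{N-1}\E[\lambda^{B(n)}]\le q_N$. Since $\xi\le0$, equation \eqref{eq:cae} and Lemma~\ref{lem:copies} yield
\[
d_0\ge\bar\Delta\ge\zeta+\xi q=D(q).
\]
A maximizer in \eqref{eq:q} is therefore feasible for \eqref{eq:srp}, and Theorem~\ref{th:main}(a) applies.

\begin{thebibliography}{10}

\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{pappas}
N.~Pappas and M.~Kountouris, ``Goal-oriented communication for real-time tracking in autonomous systems,'' in \emph{Proc. IEEE Int. Conf. Autonomous Systems (ICAS)}, 2021.

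\bibitem{pomaje}
R.~S. Pomaje, Jayanth~S., R.~V. Bhat, and N.~Pappas, ``Age of information minimization in goal-oriented communication with processing and cost of actuation error constraints,'' arXiv:2508.07865, 2025.

\bibitem{kadota}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, pp.~2637--2650, 2018, arXiv:1801.01803.

\bibitem{kadota2}
I.~Kadota, A.~Sinha, and E.~Modiano, ``Optimizing age of information in wireless networks with throughput constraints,'' in \emph{Proc. IEEE INFOCOM}, 2018.

\bibitem{talak}
R.~Talak, S.~Karaman, and E.~Modiano, ``Optimizing information freshness in wireless networks under general interference constraints,'' arXiv:1803.06467, 2018.

\bibitem{leo}
``Age-optimal transmit power control for LEO satellite IoT systems,'' arXiv:2612.18139, 2026.

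\bibitem{sason}
I.~Sason and S.~Verd\'u, ``Improved bounds on guessing moments via R\'enyi measures,'' in \emph{Proc. IEEE ISIT}, 2018.

\bibitem{salimnejad}
M.~Salimnejad, M.~Kountouris, and N.~Pappas, ``Real-time reconstruction of Markov sources and remote actuation over wireless channels,'' \emph{IEEE Trans. Commun.}, vol.~72, no.~5, pp.~2701--2715, 2024.

\bibitem{elessawy}
P.~S. Elessawy and N.~Pappas, ``Real-time reconstruction and actuation error analysis for Markov sources over MPR channels,'' arXiv:2605.15795, 2026.

\end{thebibliography}

\end{document}
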